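# TOTAL VARIATION NORMALITY OF LEAST PRODUCT RELATIVE ERROR ESTIMATION FOR FUNCTIONAL MULTIPLICATIVE MODEL AND ITS OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

*Abstract:* We show that the penalized spline least product relative error estimator of a slope function is close in total variation to a Gaussian process. The bound is non-asymptotic and holds conditionally on the covariate curves. It allows heteroscedastic errors with six moments and a density component. For every full-rank design and every smoothing parameter, we determine the worst-case distance up to a constant factor. Under a moment condition on random curves, $K=o(n^{1/2})$ knots suffice, and under a light penalty this range is sharp. For Gaussian curves, the worst-case distance to the nearest Gaussian law tends to zero if and only if $K=o(n^{2/3})$, and its order is then $\sqrt{K/n}+K^{3/2}/n$. Simultaneous confidence bands follow. The results strengthen the pointwise limit theorem of Yan and Li (2023) and correct their $L^2$ rate.

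*Key words and phrases:* Berry–Esseen bound, functional multiplicative model, least product relative error, penalized spline, total variation

## 1. Introduction

Spectra, pollution profiles and other curves are now routine covariates, and the quantity predicted from them is often positive. Such data can be described by the functional linear multiplicative model
$$
y=\exp\Big(\int_0^1X(t)\beta(t)\,dt\Big)\epsilon,\tag{1.1}
$$
where $X$ and $\beta$ are square integrable and $\epsilon>0$.

For positive responses it is natural to measure errors on a relative scale. With scalar covariates, Chen et al. (2010) added the two relative errors. Chen et al. (2016) multiplied them, which gives the smooth and convex least product relative error (LPRE) criterion. Yan and Li (2023) carried this criterion over to (1.1) using penalized splines with $K$ knots. Their Theorem 1 states that, for $K=o(n^{1/2})$, the estimator is asymptotically normal at each fixed $t$ and has $L^2$ error $O_P(\sqrt{K/n})$.

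A pointwise limit does not describe the maximum, the shape or the norm of the estimated curve. Weak convergence of the whole curve is generally unavailable in functional regression (Cardot, Mas and Sarda (2007)). Earlier work on related models therefore treats particular statistics, such as quadratic forms (Müller and Stadtmüller (2005)), linear functionals and likelihood ratios (Shang and Cheng (2015)), and bands (Imaizumi and Kato (2019); Dette and Tang (2024)).

For M-estimators of growing dimension $m$, single contrasts are well understood. Portnoy (1985) and Mammen (1989) reached dimensions near $n^{2/3}$, the latter with an explicit second-order bias. Lei, Bickel and El Karoui (2018) and Louart (2026) allow $m$ proportional to $n$ under further conditions. Less is known about the joint law. Shao and Zhang (2022) obtained the bound $m^{9/4}/\sqrt n$ over convex sets, and Choudhury and Das (2026) studied generalized linear models over restricted classes of sets. The closest result we know for all Borel sets is Theorem 3 of Bubeck and Ganguly (2018). It concerns a *linear* function of identically distributed variables satisfying a Poincaré inequality, and gives at best the order $m/\sqrt n$. Zhilova (2026) bounds total variation for sums after Gaussian convolution.

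We prove a Gaussian approximation of the nonlinear LPRE estimator over all Borel sets of curves. The worst-case error is governed by two explicit quantities of the design, and we give a matching lower bound for each design separately. One quantity produces a threshold at $K\asymp n^{1/2}$ and the other a threshold at $K\asymp n^{2/3}$.

Several ideas in the proofs are borrowed. We split a smooth component off each error as in Bally and Caramellino (2016), change variables as in Ramer (1974), and interpolate as in Röllin (2013). The lower bound uses a cubic test statistic, in the spirit of Bubeck et al. (2016). The main new difficulty is that, beyond $K\asymp n^{1/2}$, the standardized estimator is not close in norm to its linearization. We keep the quadratic term, extract an independent Gaussian summand from the resulting expansion, and show that the quadratic term then has little effect on the law.

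Section 2 defines the estimator and states the approximation. Section 3 gives the lower bounds, the admissible numbers of knots and the confidence bands. The proofs follow in the Supplementary Materials.

## 2. LPRE estimation

### 2.1 Estimation

Let $(x_i,y_i)$, $i=1,\dots,n$, follow (1.1), with errors that are independent given the curves. Unless the curves are declared random, all probabilities are conditional on them. The law of $\epsilon_i$ may depend on $i$.

Let $\mathbf B(t)$ be the vector of the $m=K+p+1$ normalized B-splines of fixed degree $p$ with $K\ge1$ equispaced interior knots. For $q\le p$, put
$$
\mathbf B_i=\int_0^1x_i\mathbf B,\qquad \mathbf D_q=\int_0^1\mathbf B^{(q)}(\mathbf B^{(q)})^T,\qquad \omega_i(\theta)=y_i\exp(-\mathbf B_i^T\theta).
$$
The estimator of Yan and Li (2023) is $\hat\beta(t)=\mathbf B(t)^T\hat\theta$, where $\hat\theta$ minimizes
$$
L(\theta)=\sum_{i=1}^n\{\omega_i(\theta)+\omega_i(\theta)^{-1}-2\}+\frac\lambda2\theta^T\mathbf D_q\theta .\tag{2.1}
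$$
Both $K$ and $\lambda\ge0$ may depend on the curves, but not on the responses.

### 2.2 Theoretical properties of $\hat\beta(t)$

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $|\cdot|_{op}$ for the operator norm, and $d_{TV}$ for total variation distance. Let
$$
\mathbf M=\sum_i\mathbf B_i\mathbf B_i^T,\quad z_i=\mathbf M^{-1/2}\mathbf B_i,\quad h_i=|z_i|^2,\quad k_i=\mathbf B_i^T(\mathbf M+\lambda\mathbf D_q)^{-1}\mathbf B_i .
$$
The two design quantities are
$$
\Gamma=\max_{|c_i|\le1}\Big|\sum_ic_i\,z_i^{\otimes3}\Big|,\qquad \Lambda=\max_{|c_i|\le1}\Big|\sum_ic_ik_iz_i\Big|.\tag{2.2}
$$
In dimension one, $\Gamma$ is the Lyapunov ratio $\sum_i|z_i|^3$.

Fix a centre $\beta_0=\mathbf B^T\theta_0$. It may be a spline approximation of $\beta$, or we may take $\theta_0=\theta^*$, the minimizer of $EL$. Put
$$
r_i=\int_0^1x_i(\beta-\beta_0),\qquad s_i=\omega_i(\theta_0)-\omega_i(\theta_0)^{-1},\qquad w_i=\omega_i(\theta_0)+\omega_i(\theta_0)^{-1},
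$$
$$
\mathbf H=\sum_iEw_i\,\mathbf B_i\mathbf B_i^T+\lambda\mathbf D_q,\qquad \mathbf G=\sum_i\mathrm{var}(s_i)\mathbf B_i\mathbf B_i^T,\qquad \mathbf V=\mathbf H^{-1}\mathbf G\mathbf H^{-1},
$$
and $v(t)^2=\mathbf B(t)^T\mathbf V\mathbf B(t)$. The standardized bias is $\Delta=|\mathbf G^{-1/2}\mathbf b|$, where
$$
\mathbf b=-\nabla EL(\theta_0)+\sum_i\Big\{\tfrac12Es_i\,\mathbf B_i^T\mathbf V\mathbf B_i-\mathrm{cov}(s_i,w_i)\,\mathbf B_i^T\mathbf H^{-1}\mathbf B_i\Big\}\mathbf B_i .\tag{2.3}
$$
Our conditions involve a constant $\kappa\ge1$ and a noise level $\sigma\in(0,1]$.

**(H.1):** $\mathbf M$ is invertible.

**(H.2):** $E(\epsilon_i-\epsilon_i^{-1})=0$, $\;E(\epsilon_i-\epsilon_i^{-1})^2\ge\sigma^2/\kappa$ and $E(\epsilon_i-\epsilon_i^{-1})^6\le\kappa\sigma^6$.

**(H.3):** $\max_i|r_i|\le\kappa\sigma$.

**(H.4):** For each $i$, the law of $\sigma^{-1}\log\epsilon_i$ dominates $\kappa^{-1}$ times Lebesgue measure on some interval of length $\kappa^{-1}$.

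**Remark 1.** With $\sigma=1$, (H.2) is a uniform, nondegenerate form of the identification and sixth-moment conditions of Yan and Li (2023). Condition (H.4) is additional, and holds for all four error laws in their simulations. Some such condition is needed, because with discrete errors the total variation distance to a nondegenerate Gaussian law is one.

Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

**Theorem 1.** *Under Assumptions (H.1)–(H.3), the following hold.*

*(1): (Normality of the whole curve) If (H.4) also holds, then*
$$
d_{TV}\{\hat\theta,\,N(\theta_0,\mathbf V)\}\le C(\Gamma+\Delta).
$$
*Equivalently, $\hat\beta$ is within this distance of the Gaussian process with mean $\beta_0$ and covariance $\mathbf B(s)^T\mathbf V\mathbf B(t)$.*

*(2): (Pointwise normality) If $\Gamma+\Delta\to0$, then $\{\hat\beta(t)-\beta_0(t)\}/v(t)\to N(0,1)$ in distribution for each $t\in[0,1]$.*

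*(3): (Necessity of the bias term) If $\Delta\le c$, then $d_{TV}\{\hat\theta,N(\theta_0,\mathbf V)\}\ge c\Delta-C\Gamma$.*

To bound $\Delta$, let $\mathcal B=\sigma^{-1}\{(\sum_ir_i^2)^{1/2}+\lambda|\mathbf M^{-1/2}\mathbf D_q\theta_0|\}$ measure the smoothing bias. Section S1 shows that
$$
\Delta\le C\Lambda\ \text{ if }\theta_0=\theta^*,\qquad \Delta\le C(\mathcal B+\Lambda)\ \text{ in general},\tag{2.4}
$$
and, more precisely,
$$
\Delta\le C\mathcal B+\frac C\sigma\Big|\sum_iE(\epsilon_i^2-\epsilon_i^{-2})\,(\mathbf B_i^T\mathbf H^{-1}\mathbf B_i)\,z_i\Big|.\tag{2.5}
$$
The last sum vanishes when each $\log\epsilon_i$ is symmetric.

## 3. Optimal order

### 3.1 Matching lower bounds

Fix the curves, $K$ and $\lambda$. Let $\mathcal P$ be the class of slopes and error laws that satisfy (H.2)–(H.4) with $\theta_0=\theta^*$ and some $\sigma\in(0,1]$. We take $\kappa$ larger than a suitable absolute constant.

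**Theorem 2.** *For every design satisfying (H.1) and every $\lambda\ge0$, the following hold.*

*(1): (Usual centre)*
$$
\sup_{\mathcal P}d_{TV}\{\hat\theta,N(\theta^*,\mathbf V)\}\asymp\min(1,\Gamma+\Lambda).
$$

*(2): (Best Gaussian law) With the infimum taken over all Gaussian laws $\mathcal N$,*
$$
\sup_{\mathcal P}\inf_{\mathcal N}d_{TV}(\hat\theta,\mathcal N)\ge c\min(1,\Gamma).
$$
*If $\Lambda^2\max_ih_i\le c$, the left side is also at most $C\min(1,\Gamma)$.*

These are worst-case statements, and a particular error law may do better. The centre used in (2) depends on the unknown law, and we do not estimate it.

### 3.2 Admissible number of knots

**Theorem 3.** *(1): (Arbitrary curves) Under (H.1),*
$$
\Gamma\ge c\big(\sqrt{m/n}+m^{3/2}/n\big),\qquad \max(\Gamma,\Lambda)\le\Big(\sum_ih_i^2\Big)^{1/2}.
$$
*If $\lambda\mathbf D_q\preceq\mathbf M$, then $\Lambda\ge cm/\sqrt n$.*

*(2): (Random curves) Let $m=o(n)$ and let the $x_i$ be independent copies of $X$. Suppose that $0<E(\int Xf)^6\le\kappa\{E(\int Xf)^2\}^3<\infty$ for all nonzero splines $f$. Then (H.1) holds with probability tending to one, and*
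$$
\sum_ih_i^2=O_P(m^2/n),\qquad \Gamma=O_P\big(m^{3/4}/\sqrt n+m^{3/2}/n\big).
$$
*If $X$ is centred Gaussian, then $\Gamma=O_P(\sqrt{m/n}+m^{3/2}/n)$ and $\max_ih_i=O_P\{(m+\log n)/n\}$.*

*(3): (Symmetric curves) Let $(x_i,\epsilon_i)$ be independent copies of a pair $(X,\epsilon)$ that has the same law as $(-X,\epsilon)$. Let $K,\lambda,\theta_0,\sigma$ be nonrandom. On the event that (H.1)–(H.3) hold, $\Delta=O_P(\Gamma+\mathcal B)$.*

For curves as in Theorem 3(2), we obtain three conclusions.

- If $\lambda\mathbf D_q\preceq\mathbf M$, the worst-case distance at the usual centre has exact order $\min(1,K/\sqrt n)$. Thus $K=o(n^{1/2})$ is necessary and sufficient for it to vanish.
- Under (H.2)–(H.4) and $\mathcal B\to0$, the unmodified estimator is normal in total variation around $\beta_0$ for all $K=o(n^{2/3})$, provided that the log-errors are symmetric or Theorem 3(3) applies.
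- For centred Gaussian curves and $K=o(n^{2/3})$, the worst-case distance to the nearest Gaussian law has exact order $\sqrt{K/n}+K^{3/2}/n$. Outside this range it does not tend to zero for any full-rank design.

**Remark 2.** The rate $O_P(\sqrt{K/n})$ in Theorem 1(1) of Yan and Li (2023) does not hold as stated. Let $\sigma=1$ and $\lambda\mathbf D_q\preceq\mathbf M$, so that $\mathbf V\succeq c\mathbf M^{-1}$. In an orthonormal basis of the spline space, the inequality $\mathrm{tr}(\mathbf M^{-1})\ge m^2/\mathrm{tr}(\mathbf M)$ gives
$$
\int_0^1v(t)^2dt\ge cm^2\Big/\sum_i\|x_i\|_{L^2}^2 .
$$
By its Laplace transform, a nonzero centred Gaussian element $\zeta$ satisfies $P(\|\zeta\|^2\le\tau E\|\zeta\|^2)\le e(1+2/\tau)^{-1/2}$. A shift can only reduce the probability of a centred ball (Anderson (1955)). Suppose now that $K\to\infty$, $E\|X\|_{L^2}^2<\infty$, and the bound in Theorem 1(1) tends to zero. Then $\sqrt{n/K}\,\|\hat\beta-\beta\|_{L^2}\to\infty$ in probability.

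For an example satisfying all their assumptions, take a smooth centred Gaussian $X$ with injective covariance, $\beta=0$, independent standard lognormal errors, $p=3$, $K=\lceil n^{1/4}\rceil$, and $\lambda$ tending to zero fast enough. In the setting of Theorem 1(1) with $\Gamma+\Delta\to0$, the correct order of $\|\hat\beta-\beta_0\|_{L^2}^2$ is $\int v^2$.

### 3.3 Simultaneous confidence bands

Define $\hat{\mathbf V}=\hat{\mathbf H}^{-1}\hat{\mathbf G}\hat{\mathbf H}^{-1}$ and $\hat v(t)^2=\mathbf B(t)^T\hat{\mathbf V}\mathbf B(t)$, where
$$
\hat{\mathbf H}=\nabla^2L(\hat\theta),\qquad \hat{\mathbf G}=\sum_i\{\omega_i(\hat\theta)-\omega_i(\hat\theta)^{-1}\}^2\mathbf B_i\mathbf B_i^T .
$$
Fix $\alpha_0\in(0,1)$. Let $\hat c$ be the $(1-\alpha_0)$-quantile of $\sup_t|\mathbf B(t)^T\zeta|/\hat v(t)$ for $\zeta\sim N(0,\hat{\mathbf V})$, which can be simulated.

**Theorem 4.** *Assume (H.1)–(H.3) and $\varrho_n=(\Gamma+\Delta)^{1/3}+\max_i|r_i|/\sigma\to0$.*

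*(1): (Covariance estimation) $|\mathbf V^{-1/2}\hat{\mathbf V}\mathbf V^{-1/2}-I|_{op}=O_P(\varrho_n)$.*

*(2): (Coverage) If (H.4) holds and $\varrho_n\log m\to0$, then*
$$
P\{|\hat\beta(t)-\beta_0(t)|\le\hat c\,\hat v(t)\text{ for all }t\}\to1-\alpha_0 .
$$
*The same holds with $\beta$ in place of $\beta_0$ if $\sup_t|\beta(t)-\beta_0(t)|/v(t)=o(1/\sqrt{\log m})$.*

**Remark 3.** Inference on $\beta$ itself requires undersmoothing. Let $\sigma=1$, $E\|X\|_{L^2}^2<\infty$, $\beta\in C^{p+1}$ and $\lambda\mathbf D_q\preceq\mathbf M$. There is a spline $\beta_0$ with $\|\beta-\beta_0\|_\infty=O(K^{-p-1})$ and $\|\beta_0^{(q)}\|_\infty=O(1)$ (de Boor and Fix (1973)). For it, $\mathcal B=O_P(\sqrt nK^{-p-1}+\sqrt\lambda)$. Since $|\mathbf M|_{op}=O_P(n/K)$ and $|\mathbf B(t)|^2\ge1/(p+1)$, we also have $\sup_t|\beta-\beta_0|/v=O_P(\sqrt nK^{-p-3/2})$. The resulting conditions differ from the undersmoothing conditions of Yan and Li (2023).

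## Supplementary Materials

### S1. Standardization and notation

Write $\|Z\|_k=(E|Z|^k)^{1/k}$. The notation $Z=\mathcal O(a)$ means $\|Z\|_2\le Ca$, while $O(\cdot)$ denotes a pointwise bound. Square brackets denote contraction of a tensor with vectors.

Put $\psi(x)=2\sigma^{-1}\sinh(\sigma x)$ and $e_i=\sigma^{-1}\log\omega_i(\theta_0)$. Then $\psi(e_i)=s_i/\sigma$, $\psi'(e_i)=w_i$, and
$$
\psi'\ge2,\qquad |\psi''|,|\psi'''|\le\psi',\qquad \psi'(x+y)\le e^{|y|}\psi'(x).
$$
We have $s_i=(\epsilon_i-\epsilon_i^{-1})\cosh r_i+(\epsilon_i+\epsilon_i^{-1})\sinh r_i$ and $w_i\le2+|s_i|$. Hence $\|s_i\|_6\lesssim\sigma$, $\|w_i\|_6\lesssim1$ and $|Es_i|\lesssim|r_i|$. As a function of $\epsilon_i-\epsilon_i^{-1}$, the variable $s_i$ has derivative at least $e^{-|r_i|}$, so $\mathrm{var}(s_i)\asymp\sigma^2$. Therefore
$$
\mathbf G\asymp\sigma^2\mathbf M,\qquad \mathbf H\asymp\mathbf M+\lambda\mathbf D_q,\qquad \mathbf V\preceq C\sigma^2\mathbf H^{-1}.
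$$

Since $\sum_iz_iz_i^T=I$, for any tensors $a_i,T$ and any matrix $R$,
$$
\Big|\sum_iz_i\otimes a_i\Big|^2\le\sum_i|a_i|^2,\qquad \sum_i|T[Rz_i]|^2\le|R|_{op}^2|T|^2.\tag{S.1}
$$
The braces in (2.3) are $O(\sigma k_i)$, and $-\nabla EL(\theta_0)=\sum_iEs_i\mathbf B_i-\lambda\mathbf D_q\theta_0$. With (S.1), this proves (2.4). Inequality (2.5) follows in the same way from $\mathrm{cov}(s_i,w_i)=E(\epsilon_i^2-\epsilon_i^{-2})+O(|r_i|)$.

Multiply $\mathbf H$, $\sigma^{-2}\mathbf G$ and $\lambda\mathbf D_q$ on both sides by $\mathbf M^{-1/2}$, and call the results $H$, $G$ and $\Pi$. Then $H\succeq2I$ and $G\asymp I$. Put
$$
\vartheta=\sigma^{-1}\mathbf M^{1/2}(\hat\theta-\theta_0),\qquad F=H\vartheta,\qquad \hat u_i=z_i^T\vartheta,\qquad a=-\sigma^{-1}\mathbf M^{-1/2}\nabla EL(\theta_0).
$$
The distance in Theorem 1 equals $d_{TV}\{F,N(0,G)\}$, and $\vartheta$ is the unique zero of
$$
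\Psi(x)=a+\sum_i\{\psi(e_i-z_i^Tx)-E\psi(e_i)\}z_i-\Pi x .
$$
Let $\xi_i,\eta_i,\zeta_i$ be the centred versions of $\psi(e_i),\psi'(e_i),\psi''(e_i)$. Put $\nu_i=E\psi''(e_i)$, $S=\sum_i\xi_iz_i$ and $u_i=z_i^TH^{-1}S$. Because $\psi''=\sigma^2\psi$,
$$
b:=\sigma^{-1}\mathbf M^{-1/2}\mathbf b=a-\sum_i(z_i^TH^{-1}z_i)E(\eta_i\xi_i)z_i+\tfrac12\sum_i\nu_iE(u_i^2)z_i,\tag{S.2}
$$
and $|b|\asymp\Delta$. Set $\varepsilon=\Gamma+|b|$ and $\gamma^2=\sum_ih_i^3$. Taking random signs in (2.2) shows that $\gamma\le\Gamma$.

Below, $R$ denotes a nonrandom matrix with $|R|_{op}\le C$, and $\pi_{ij}=z_i^TRz_j$. By (S.1) and $2h_ih_j\le h_i^2+h_j^2$,
$$
\pi_{ij}^2\lesssim h_ih_j,\qquad \sum_j(\pi_{ij}^2+\pi_{ji}^2)\lesssim h_i,\qquad \sum_{i,j}h_ih_j\pi_{ij}^2\lesssim\gamma^2.\tag{S.3}
$$

An *array* is a sequence $\alpha=(\alpha_i)$ with $\|\alpha_i\|_6\le C$, where $\alpha_i$ is a function of the $i$th member of a fixed independent family. Let $l\le3$ and $k\in\{2,6\}$. For centred functions of this kind that are bounded in $L^k$, and nonrandom tensor coefficients,
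$$
\Big\|\sum_{i_1,\dots,i_l\text{ distinct}}a_{i_1\dots i_l}\,\alpha^{(1)}_{i_1}\cdots\alpha^{(l)}_{i_l}\Big\|_k^2\lesssim\sum|a_{i_1\dots i_l}|^2.\tag{S.4}
$$
To see this, order the indices and apply $l$ times Burkholder's inequality $\|\sum d_j\|_k^2\le C\sum\|d_j\|_k^2$ for Hilbert-valued martingale differences.

For centred arrays $\alpha,\alpha'$, define
$$
A_\alpha=\sum_i\alpha_iz_iz_i^T,\qquad g_i=\sum_{j\ne i}\pi_{ij}\alpha_j',\qquad Q(\alpha,R,\alpha')=\sum_i\alpha_ig_iz_i .
$$
By (S.3) and (S.4), $\|g_i\|_6^2\lesssim h_i$.

### S2. Four lemmas

**Lemma 1.** *Let $\alpha,\alpha'$ be centred arrays and let $\alpha''$ be any array. Then:*

*(a) $A_\alpha RA_{\alpha'}=\mathcal O(\gamma)$, and hence $E|A_\alpha|_{op}^4\lesssim\gamma^2$.*

*(b) $\sum_i\alpha_i''g_iz_iz_i^T=\mathcal O(\Gamma)$.*

*(c) $A_\alpha R\,Q(\alpha,R,\alpha')=\mathcal O(\gamma)$.*

*Proof.* (a) The product is $\sum_{i,j}\alpha_i\alpha_j'\pi_{ij}z_iz_j^T$. Apply (S.4) to the terms with $i\ne j$ and (S.1) to those with $i=j$. Then use (S.3).

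(b) The centred part of $\alpha''$ contributes $\mathcal O(\gamma)$ by (S.4). With $T=\sum_i(E\alpha_i'')z_i^{\otimes3}$, the rest is
$$
\sum_j\alpha_j'T[Rz_j]-\sum_i(E\alpha_i'')\alpha_i'\pi_{ii}z_iz_i^T .
$$
Since $|T|\lesssim\Gamma$, this is $\mathcal O(\Gamma)$ by (S.1).

(c) The product is $\sum_l\sum_{i\ne j}\alpha_l\alpha_i\alpha_j'\pi_{li}\pi_{ij}z_l$. Distinct indices contribute $\mathcal O(\gamma)$ by (S.3) and (S.4). The remaining terms are
$$
\sum_l\Big\{\alpha_l^2\pi_{ll}g_l+\alpha_l\alpha_l'\sum_{i\ne l}\pi_{li}\pi_{il}\alpha_i\Big\}z_l ,
$$
which is $\mathcal O(\gamma)$ by (S.1), independence and (S.3). ∎

Put $A=A_\eta$, $Q=Q(\eta,H^{-1},\xi)$ and $F_2=S-Q$.

**Lemma 2.** *Suppose that $\varepsilon\le c$. There are a variable $\Xi=\mathcal O(\Gamma)$ and an event of probability at least $1-C\Gamma^2$ on which*
$$
|F-F_2-b|\le|b|/2+\Xi,\qquad \max_i|\hat u_i|<1 .
$$
*If $\varepsilon\to0$, then also $\max_i|\hat u_i|=O_P(\varepsilon^{1/3})$.*

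*Proof.* Take $R=H^{-1}$ and $\alpha'=\xi$, so that $g_i=u_i-\pi_{ii}\xi_i$. Put $\vartheta_2=H^{-1}F_2$, $\tilde u_i=z_i^T\vartheta_2$, and
$$
d_i=\tilde u_i-g_i=\pi_{ii}\xi_i-\sum_{j\ne l}\pi_{ij}\pi_{jl}\eta_j\xi_l .
$$
By (S.3) and (S.4),
$$
\|d_i\|_6^2\lesssim\rho_i:=h_i^2+\sum_j\pi_{ij}^2h_j\lesssim h_i,\qquad \sum_ih_i\rho_i\lesssim\gamma^2,\qquad E\max_i\tilde u_i^6\lesssim\gamma^2.\tag{S.5}
$$
When $\max_i|\tilde u_i|\le1$, Taylor's formula gives
$$
\Psi(\vartheta_2)=a-\sum_i\pi_{ii}\eta_i\xi_iz_i+AH^{-1}Q+\tfrac12\sum_i\psi''(e_i)\tilde u_i^2z_i+\sum_iO(w_i|\tilde u_i|^3)z_i .
$$
The first sum differs from its mean by $\mathcal O(\gamma)$. Also, $AH^{-1}Q=\mathcal O(\gamma)$ by Lemma 1(c).

For the second sum, Hölder's inequality gives
$$
\psi''(e_i)\tilde u_i^2=\zeta_ig_i^2+\nu_iu_i^2+\mathcal O(\sqrt{h_i\rho_i}).
$$
The remainders contribute $\mathcal O(\gamma)$ by (S.1). Split $g_i^2$ into its mean, its centred diagonal part and its off-diagonal part. Then (S.4) gives $\sum_i\zeta_ig_i^2z_i=\mathcal O(\gamma)$. With $T=\sum_i\nu_iz_i^{\otimes3}$,
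$$
\sum_i\nu_i(u_i^2-Eu_i^2)z_i=\sum_{j,l}(\xi_j\xi_l-E\xi_j\xi_l)\,T[H^{-1}z_j,H^{-1}z_l]=\mathcal O(\Gamma).
$$

For the last sum, $|\tilde u_i|\le1$ implies $|\tilde u_i|^3\le8|g_i|^3+4d_i^2$. Independence gives $Ew_i^2g_i^6\lesssim h_i^3$, and Hölder's inequality gives $Ew_i^2d_i^4\lesssim h_i\rho_i$. So this sum is $\mathcal O(\gamma)$ by (S.1).

Comparing with (S.2), we find $\Xi_0=\mathcal O(\Gamma)$ such that $|\Psi(\vartheta_2)-b|\le\Xi_0$ whenever $\max_i|\tilde u_i|\le1$.

Fix a small constant $\tau$, and suppose that $|b|\le\tau$. With probability at least $1-C\Gamma^2$, each of $\max_i|\tilde u_i|$, $\Xi_0$ and $|A|_{op}$ is at most $\tau$. We work on this event. Write $\Psi(\vartheta_2)=\bar H(\vartheta-\vartheta_2)$, where $\bar H\succeq2I$ is the average of $-\nabla\Psi$ over the segment joining the two points. Then $|\vartheta-\vartheta_2|\le\tau$ and $\max_i|\hat u_i|\le2\tau$.

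The weights in $\bar H$ are therefore $w_i\{1+O(\tau)\}$, so $|\bar H-H|_{op}\le C\tau\le1$. It follows that $|H\bar H^{-1}-I|_{op}\le1/2$. Since $F-F_2=H\bar H^{-1}\Psi(\vartheta_2)$, the first claim holds with $\Xi=3\Xi_0/2$. The last claim follows from $|\hat u_i|\le|\tilde u_i|+|F-F_2|$ and (S.5). ∎

Call $\phi:\mathbb R^m\to\mathbb R$ *admissible* if $|\nabla^k\phi|\le C^{k+1}\sqrt{k!}$ everywhere, for all $k\ge0$. If $|f|\le1$, $\Sigma\succeq cI$ and $Y\sim N(0,I)$, then $\phi(x)=Ef(x+\Sigma^{1/2}Y)$ is admissible. Indeed, Bessel's inequality for Hermite polynomials gives $|\nabla^k\phi|\le|\Sigma^{-1/2}|_{op}^k\sqrt{k!}$.

**Lemma 3.** *Let $U_i=\sum_{l\le3}\alpha_{li}R_lz_i$, with centred arrays $\alpha_l$ and $|R_l|_{op}\le C$. Let $U=\sum_iU_i$, and let $U^g\sim N(0,\mathrm{cov}\,U)$ be independent of the arrays. Let $\phi$ be admissible.*

*(a) If $\gamma\le c$ and $Q^*$ is a sum of at most three forms $Q(\alpha,R,\alpha')$, then*
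$$
|E\phi(U+Q^*)-E\phi(U^g)|\lesssim\Gamma .
$$

*(b) Let $U_i=\delta\alpha_iz_i$ with $|\alpha_i|\le2$ and $0<\delta\le1/2$. Put $W(t)=\sqrt t\,U+\sqrt{1-t}\,U^g$. Then, whatever the size of $\gamma$,*
$$
\frac d{dt}E\phi\{W(t)\}=\frac{\sqrt t}4E\Big\langle\nabla^3\phi\{W(t)\},\sum_iEU_i^{\otimes3}\Big\rangle+O(\delta^4\gamma).\tag{S.6}
$$

*Proof.* Let $\mathcal M_i(x)$ be the supremum of $|\nabla^k\phi(x+y)[Rz_i]|$ over $|y|\le2$, $2\le k\le4$ and $R\in\{I,R_1,R_2,R_3\}$. Expand in the convergent Taylor series at $x$. Minkowski's inequality and (S.1) give
$$
\Big\{\sum_i\mathcal M_i(x)^2\Big\}^{1/2}\lesssim\sum_{k=2}^4\sum_{j\ge0}\frac{2^j}{j!}|\nabla^{k+j}\phi(x)|\le C.\tag{S.7}
$$

*Removing the quadratic part.* Let $W=U+tQ^*$ with $0\le t\le1$. Each form contributes $\sum_iE\alpha_ig_i\nabla\phi(W)[z_i]$ to the derivative of $E\phi(W)$ in $t$.

Write $W=W_i+U_i+D_i$, where $D_i$ collects the terms of $tQ^*$ that involve the index $i$. Then $(W_i,g_i)$ is independent of $(\alpha_i,U_i)$. By independence and (S.4), $\|D_i\|_6^2\lesssim\rho_i'$, where $\rho_i'$ is the sum over the forms of $h_i^2+\sum_j\pi_{ji}^2h_j$. As before, $\rho_i'\lesssim h_i$ and $\sum_ih_i\rho_i'\lesssim\gamma^2$. With $\mu_i=E\alpha_iU_i$,
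$$
\begin{aligned}
E\alpha_ig_i\nabla\phi(W)[z_i]={}&Eg_i\nabla^2\phi(W)[z_i,\mu_i]\\
&+E\alpha_ig_i\{\nabla\phi(W)-\nabla\phi(W_i)-\nabla^2\phi(W_i)[U_i]\}[z_i]\\
&+Eg_i\{\nabla^2\phi(W_i)-\nabla^2\phi(W)\}[z_i,\mu_i].
\end{aligned}
$$
The first terms sum to $E\langle\nabla^2\phi(W),\sum_ig_iz_i\mu_i^T\rangle$, which is $O(\Gamma)$ by Lemma 1(b).

If $|U_i+D_i|\le1$, then $|U_i+D_i|^2\le4|U_i|^2+2|D_i|$. The other two integrands are then at most $C\Theta_i\mathcal M_i(W)$ in absolute value, where
$$
\Theta_i=(1+|\alpha_i|)\,|g_i|\,(h_i+|U_i|^2+|D_i|).
$$
Independence and Hölder's inequality give $E\Theta_i^2\lesssim h_i\rho_i'$. By (S.7) and the Cauchy–Schwarz inequality, the total contribution is $O(\gamma)$.

If $|U_i+D_i|>1$, the same integrands are at most $Ch_i^{1/2}(1+|\alpha_i|)|g_i|(|U_i|+|D_i|)^4$. This has mean $O(h_i^3)$ by Hölder's inequality. Hence $|E\phi(U+Q^*)-E\phi(U)|\lesssim\Gamma$.

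*Replacing the linear part.* Now write $W=W(t)=W_i+\sqrt t\,U_i$, and let $U_i'$ be an independent copy of $U_i$. Gaussian integration by parts gives
$$
\frac d{dt}E\phi(W)=\frac1{2\sqrt t}\sum_i\big\{E\nabla\phi(W)[U_i]-\sqrt t\,E\nabla^2\phi(W)[U_i',U_i']\big\}.
$$
Expand both terms at $W_i$, and then move the surviving third derivative back to $W$. The braces equal $(t/2)E\nabla^3\phi(W)[U_i',U_i',U_i']$ plus three remainders. Each remainder is $t^{3/2}$ times a weighted average of $\nabla^4\phi$ over the segment $[W_i,W]$, applied to four vectors from $\{U_i,U_i'\}$.

Let $\bar\alpha_i$ be the sum of the $|\alpha_{li}|$ and their copies. On $\{|U_i|\le1\}$, these averages are at most $C\bar\alpha_i^4h_i^{3/2}\mathcal M_i^\circ$. Here $\mathcal M_i^\circ$ is defined like $\mathcal M_i(W_i)$ with radius one, so it is independent of $\bar\alpha_i$ and $U_i$. Since $P(|U_i|\le1)\ge1/2$, we have $E\mathcal M_i^\circ\le2E\mathcal M_i(W)$. By (S.7), the total is $O(\gamma\max_iE\bar\alpha_i^4)$.

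On $\{|U_i|>1\}$ the averages are at most $C\bar\alpha_i^6h_i^3$, for a total of $O(\gamma^2)$. In (b) this event is empty and $\bar\alpha_i\le4\delta$, which proves (S.6). In (a) we conclude from $|\sum_iEU_i^{\otimes3}|\lesssim\Gamma$. ∎

For a vector field $Z$ on $\mathbb R^m$, put $\nabla^*Z(y)=y^TZ(y)-\mathrm{div}\,Z(y)$. For a matrix field, apply $\nabla^*$ to each row. Let $Y\sim N(0,I)$ and let $Z$ be Lipschitz. We use the Gaussian Poincaré inequality and the divergence inequality (Nualart (2006), Proposition 1.3.1):
$$
E|Z-EZ|^2\le E|\nabla Z|^2,\qquad E|\nabla^*Z|^2\le E|Z|^2+E|\nabla Z|^2,\tag{S.8}
$$
where all functions are evaluated at $Y$.

**Lemma 4.** *If $y\mapsto y+Z(y)$ is injective and continuously differentiable, then*
$$
d_{TV}\{Y+Z(Y),Y\}\le2E\min(1,|\nabla^*Z|+|Z|+|\nabla Z|).
$$

*Proof.* Put $\ell(y)=|\det(I+\nabla Z)|\exp(-y^TZ-|Z|^2/2)$. For a Borel set $\mathcal A$, the change of variables formula gives $P(Y\in\mathcal A)\ge E\{\ell(Y)1(Y+Z\in\mathcal A)\}$. So the distance is at most $E(1-\ell)_+$. Where $|\nabla Z|\le1/2$, we have $\log\det(I+\nabla Z)\ge\mathrm{div}\,Z-|\nabla Z|^2$. There,
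$$
1-\ell\le-\log\ell\le\nabla^*Z+|Z|^2/2+|\nabla Z|^2 ,
$$
and everywhere $(1-\ell)_+\le1$. ∎

### S3. Proof of Theorem 1

We may assume $\varepsilon\le c$. Let $\Phi$ be the standard normal distribution function.

**Part (2).** The statistic equals $\ell^TF$ for a vector $\ell$ with $\ell^TG\ell=1$, so $|\ell|\le C$. By Lemma 2, $F-F_2\to0$ in probability. For each fixed $\tau$, apply Lemma 3(a) to $F_2$ with the test functions $\cos(\tau\ell^Tx)$ and $\sin(\tau\ell^Tx)$.

**Part (3).** We may assume $b\ne0$. Let $\ell=b/|b|$. The function $\Phi(\ell^Tx+|b|/2)$ is admissible, so Lemmas 2 and 3(a) give
$$
E\Phi(\ell^TF)\ge E\Phi(\ell^TF_2+|b|/2)-C\Gamma\ge\tfrac12+c|b|-C\Gamma .
$$
Under $N(0,G)$, the mean of $\Phi(\ell^Tx)$ is $1/2$.

**Part (1).** The proof has three steps.

*Step 1: The expansion is nearly affine in a Gaussian vector.* By (H.4), we may write
$$
e_i=\iota_i\{l_i+\Phi(N_i)/\kappa\}+(1-\iota_i)e_i'.
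$$
Here $\iota_i$ is Bernoulli$(\kappa^{-2})$, $N_i$ is standard normal, and all the $\iota_i,N_i,e_i'$ are independent. The constants $l_i$ are bounded because $\|e_i\|_6\le C$.

A dot denotes differentiation in $N_i$. The first two derivatives of $e_i,\xi_i,\eta_i$ are bounded. Moreover, $\dot\xi_i=w_i\dot e_i\ge0$ and $E\dot\xi_i\ge c$.

Put $Y=\sum_iN_iz_i\sim N(0,I)$. It is independent of the $\sigma$-field $\mathcal G$ generated by all $\iota_i$, $e_i'$ and $N_i-z_i^TY$. Given $\mathcal G$, we regard all variables as functions of $Y$, and $\nabla$ differentiates in $Y$. Define
$$
\bar J=\sum_i(E\dot\xi_i)z_iz_i^T\asymp I,\qquad \alpha_i=\dot\xi_i-E\dot\xi_i,\qquad \tilde A=A_\alpha-AH^{-1}\bar J,\qquad J_1=\bar J+\tilde A .
$$
In the notation of Lemma 2, $\nabla S=\bar J+A_\alpha$ and
$$
\nabla Q=\sum_i\dot\eta_ig_iz_iz_i^T+AH^{-1}(\bar J+A_\alpha)-\sum_i\pi_{ii}\eta_i\dot\xi_iz_iz_i^T .
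$$
Lemma 1 and (S.1) give $\nabla F_2=J_1+\mathcal O(\Gamma)$. The definition of $\Gamma$ gives $|\nabla J_1|\le C\Gamma$. Put $J=E(J_1\mid\mathcal G)$ and $\mu=E(F_2\mid\mathcal G)$. Applying (S.8) conditionally on $\mathcal G$, we obtain in turn
$$
J=J_1+\mathcal O(\Gamma),\qquad F_2=\mu+JY+\mathcal O(\Gamma),\qquad \nabla^*J_1=JY+\mathcal O(\Gamma).\tag{S.9}
$$

*Step 2: The estimator is close to $\mu+JY$ in total variation.* Let $w_i^*=\sup_{N_i}w_i\le w_i+C$. Let $\mathcal E\in\mathcal G$ be the event on which
$$
\max_ih_iw_i^{*2}\le1,\qquad \sum_iw_i^*z_iz_i^T\preceq CI,\qquad \sum_i\iota_iz_iz_i^T\succ0,\qquad |J-\bar J|_{op}\le\tfrac12\lambda_{\min}(\bar J).
$$
Markov's inequality, Lemma 1(a) and (S.9) give $P(\mathcal E^c)\lesssim\Gamma^2$.

On $\mathcal E$, put $Z=J^{-1}(F-\mu)-Y$. The map $Y\mapsto Y+Z$ is smooth by the implicit function theorem. It is also injective. Indeed, suppose that $Y$ and $\tilde Y$ give the same $\vartheta$. Subtract the two equations $\Psi(\vartheta)=0$ and take the inner product with $Y-\tilde Y$. By monotonicity every summand is nonnegative, so every summand vanishes. Thus $z_i^T(Y-\tilde Y)=0$ whenever $\iota_i=1$, and hence $Y=\tilde Y$.

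Let $\chi_0(x)=\min\{1,(2-x)_+\}$ and $\chi=1_{\mathcal E}\,\chi_0(|Z|)\,\chi_0(\max_i|\hat u_i|)$. By Lemma 2 and (S.9),
$$
1_{\mathcal E}\min(1,|Z|)=\mathcal O(\varepsilon),\qquad\text{and hence}\qquad \chi Z=\mathcal O(\varepsilon),\quad \chi(F-F_2)=\mathcal O(\varepsilon).\tag{S.10}
$$
Put $\hat w_i=\psi'(e_i-\hat u_i)$ and $\hat H=\sum_i\hat w_iz_iz_i^T+\Pi$. Implicit differentiation gives
$$
\nabla F=H\hat H^{-1}\sum_i\hat w_i\dot e_iz_iz_i^T .
$$
On $\{\chi>0\}$, the matrices $A$, $A_\alpha$, $\hat H-H$ and $\nabla F$ have bounded operator norm. Consequently $|\nabla\chi|\le C$ almost everywhere. On the same set,
$$
\hat w_i-w_i=-\psi''(e_i)g_i+O\{w_i(g_i^2+|d_i|+|\hat u_i-\tilde u_i|)\},
$$
and $\sum_ih_iw_i^2(\hat u_i-\tilde u_i)^2\le|F-F_2|^2$. Apply Lemma 1(b) to the leading term, and (S.1), (S.5) and (S.10) to the remainder. This gives
$$
\chi(\hat H-H-A)=\mathcal O(\varepsilon),\qquad \chi\Big(\sum_i\hat w_i\dot e_iz_iz_i^T-\bar J-A_\alpha\Big)=\mathcal O(\varepsilon).
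$$
Insert these bounds into the formula for $\nabla F$, using
$$
H\hat H^{-1}=I-(\hat H-H)H^{-1}+(\hat H-H)H^{-1}(\hat H-H)\hat H^{-1}.
$$
By Lemma 1(a), $\chi(\nabla F-J_1)=\mathcal O(\varepsilon)$. Hence $\chi\nabla Z=\mathcal O(\varepsilon)$ by (S.9).

By (S.10) and (S.8), the three quantities $\chi Z$, $\nabla(\chi Z)$ and $\nabla^*(\chi Z)$ are now all $\mathcal O(\varepsilon)$. With probability at least $1-C\varepsilon^2$, $\chi$ equals one in a neighbourhood of $Y$. Lemma 4, applied conditionally on $\mathcal G$, yields
$$
d_{TV}(F,\mu+JY)\lesssim\varepsilon.\tag{S.11}
$$

*Step 3: Extracting an independent Gaussian summand.* Take new independent variables $N_i'\sim N(0,1)$ and $Y''\sim N(0,I)$, and put $Y'=\sum_iN_i'z_i$. Then $\mu+JY'$ has the same law as $\mu+JY$. Define
$$
F^\sharp=\mu+(\bar J/\sqrt2+\sqrt2\tilde A)Y'.
$$
Given the original variables, $\mu+JY'$ and $F^\sharp+\bar JY''/\sqrt2$ are Gaussian with the same mean. Their covariances are $JJ^T$ and $J_1J_1^T+\tilde A\tilde A^T$.

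Two Gaussian laws with a common mean and positive definite covariances $\Sigma_1,\Sigma_2$ are within $\frac32|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I|$ in total variation (Devroye, Mehrabian and Reddad (2018)). We apply this on $\mathcal E$. Since $J-J_1=\mathcal O(\Gamma)$, and $\tilde A\tilde A^T=\mathcal O(\gamma)$ by Lemma 1(a),
$$
d_{TV}(\mu+JY,\;F^\sharp+\bar JY''/\sqrt2)\lesssim\Gamma.\tag{S.12}
$$

Next,
$$
\nabla^*(A_\alpha R)=Q(\alpha,R,N)+\sum_i\pi_{ii}(\alpha_iN_i-\dot\alpha_i)z_i,\qquad A_\alpha RY'=Q(\alpha,R,N')+\sum_i\pi_{ii}\alpha_iN_i'z_i .
$$
Both diagonal sums have independent centred terms, so they are $\mathcal O(\gamma)$. The same identities hold with $\eta$ in place of $\alpha$. By (S.9), $\mu=F_2-\nabla^*J_1+\mathcal O(\Gamma)$. Therefore $F^\sharp=U+Q^*+\mathcal O(\Gamma)$, where
$$
U=S-\bar JY+\bar JY'/\sqrt2,\qquad Q^*=-Q+Q(\alpha,I,\sqrt2N'-N)-Q(\eta,H^{-1}\bar J,\sqrt2N'-N).
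$$
Since $E\xi_iN_i=E\dot\xi_i$, we have $\mathrm{cov}(S,Y)=\bar J$, and so $\mathrm{cov}\,U=G-\bar J^2/2$.

For a Borel set $\mathcal A$, the function $\phi(x)=P(x+\bar JY''/\sqrt2\in\mathcal A)$ is admissible, and in particular Lipschitz. Lemma 3(a) gives
$$
E\phi(F^\sharp)=E\phi(U^g)+O(\Gamma)=P\{N(0,G)\in\mathcal A\}+O(\Gamma).
$$
Together with (S.11) and (S.12), this proves (1). ∎

### S4. Proof of Theorem 2

*Upper bounds.* The upper bound in (1) follows from Theorem 1(1) and (2.4).

For (2), let $\varrho=(\max_ih_i)^{-1/2}$ and consider the ellipsoid $|\mathbf M^{1/2}(\theta-\theta^*)|\le\sigma\varrho$. Every centre in it satisfies the assumptions with $\kappa+1$ in place of $\kappa$. Regard (2.3) as a continuous function $\mathbf b(\theta)$ of the centre. Since $\nabla^2EL\succeq2\mathbf M$, on the boundary we have
$$
(\theta-\theta^*)^T\mathbf b(\theta)\le-2\sigma^2\varrho^2+C\sigma^2\varrho\Lambda<0 .
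$$
By Brouwer's theorem, $\mathbf b$ vanishes somewhere in the ellipsoid. Apply Theorem 1(1) with that centre.

For the lower bounds take $\beta=0$, so that $\theta^*=0$ and $r_i=0$. Let the $\upsilon_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $E\upsilon_i=0$ and $E\upsilon_i^2=E\upsilon_i^3=2$. We specify each error through $\epsilon_i-\epsilon_i^{-1}$, which determines $\epsilon_i$. Both families below satisfy (H.2) and (H.4) with an absolute constant $\kappa$.

*The lower bound by $\Gamma$.* By convexity, there are signs $c_i$ such that $T=\sum_ic_iz_i^{\otimes3}$ has norm $\Gamma$. Let $\delta=\delta_0\min(1,\Gamma^{-1/3})$ for a small constant $\delta_0$. With independent standard normal $N_i$, take
$$
\epsilon_i-\epsilon_i^{-1}=\sigma(N_i+\delta c_i\upsilon_i).
$$
Then $S=Y+U$, where $Y\sim N(0,I)$, $U_i=\delta c_i\upsilon_iz_i$ and $\sum_iEU_i^{\otimes3}=2\delta^3T$.

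The odd Hermite polynomial $\mathcal H(y)=\sum_ic_i\{(z_i^Ty)^3-3h_iz_i^Ty\}$ satisfies $E\mathcal H(Y)^2=6\Gamma^2$. Gaussian hypercontractivity gives $\|\mathcal H(Y)\|_4\le3^{3/2}\|\mathcal H(Y)\|_2$, so $E|\mathcal H(Y)|\ge c\Gamma$. Approximating the sign of $\mathcal H$, we obtain an odd Lipschitz function $f$ with $|f|\le1$ and
$$
E\{f(\sqrt{1+2\delta^2}\,Y)\mathcal H(Y)\}\ge c\Gamma .
$$
Put $\phi(x)=Ef(x+Y)$ and $\phi_1=\langle\nabla^3\phi,T\rangle/\Gamma$. Both are admissible. Since $U^g\sim N(0,2\delta^2I)$, we have $E\phi(U^g)=0$, and Gaussian integration by parts gives $E\phi_1(U^g)\ge c$.

Applying (S.6) to $\phi_1$ shows that $E\phi_1\{W(t)\}\ge c-C\delta^3\Gamma\ge c/2$ for all $t$. Applying (S.6) to $\phi$ then gives
$$
Ef(S)=E\phi(U)\ge c\delta^3\Gamma-C\delta^4\Gamma\ge c_1\delta^3\Gamma .
$$

Now let $x_0\in\mathbb R^m$ be arbitrary. If $|x_0|\le c_1\delta^3\Gamma/2$, then $Ef(S-x_0)\ge c_1\delta^3\Gamma/2$, because $|\nabla\phi|\le1$.

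Otherwise put $\tau=\min(\tau_0,1/|x_0|)$ and $\ell=-\tau x_0/|x_0|$, for a small constant $\tau_0$. The variables $U_i$ and $-U_i$ have the same first two moments. Comparing characteristic functions factor by factor gives
$$
|E\sin(\ell^TS)|\lesssim\delta^3\sum_i|\ell^Tz_i|^3\le\tau^3\delta^3\Gamma .
$$
Also $E\cos(\ell^TS)\ge1/2$. Hence, for small enough $\tau_0$,
$$
E\sin\{\ell^T(S-x_0)\}\ge\tfrac14\min(\tau_0|x_0|,1)-C\tau_0^3\delta^3\Gamma\ge c\delta^3\Gamma .
$$

So for every $x_0$, some odd function bounded by one has mean at least $c\min(1,\Gamma)$ at $S-x_0$. For the fixed design, these functions have a common Lipschitz constant.

Let $\sigma\to0$. Then $H\to2I+\Pi$ and $\Psi(H^{-1}S)\to0$, so $F\to S$ almost surely. For small $\sigma$, the same conclusion therefore holds for $F-x_0$, uniformly in $x_0$. Under any Gaussian law with mean $x_0$, a bounded odd function of $x-x_0$ has mean zero. This proves the lower bound in (2). It also shows that the supremum in (1) is at least $c\min(1,\Gamma)$.

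*The lower bound by $\Lambda$.* Choose a unit vector $\ell$ with $\Lambda=\sum_ik_i|z_i^T\ell|$, and put $c_i=\mathrm{sign}(z_i^T\ell)$. Let $\sigma=1$ and $\tau\in[0,1]$. Let $\epsilon_i-\epsilon_i^{-1}$ be standard normal with probability $1/2$, and equal to $\pm\upsilon_i$ with probabilities $(1\pm\tau c_i)/4$. Since $w_i=(4+s_i^2)^{1/2}$,
$$
Es_i=0,\qquad \mathrm{cov}(s_i,w_i)=\tau c_i(\sqrt8-\sqrt5)/3 .
$$
Because $\mathbf B_i^T\mathbf H^{-1}\mathbf B_i\asymp k_i$, formula (2.3) gives $\Delta\asymp\tau\Lambda$. Take $\tau$ to be a small multiple of $\min(1,1/\Lambda)$. By Theorem 1(3), the supremum in (1) is at least $c\min(1,\Lambda)-C\Gamma$.

If $\Gamma$ is below a small multiple of $\min(1,\Lambda)$, this bound suffices. Otherwise the bound $c\min(1,\Gamma)$ does. ∎

### S5. Proof of Theorem 3

(1) The upper bounds follow from (S.1) and $k_i\le h_i$. Since $\sum_ih_i=m$, Jensen's inequality gives $\Gamma\ge\gamma\ge m^{3/2}/n$. Averaging over a uniformly distributed unit vector gives
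$$
\Lambda_0:=\max_{|\ell|=1}\sum_ih_i|z_i^T\ell|\ge cm^{-1/2}\sum_ih_i^{3/2}\ge cm/\sqrt n .
$$
Pairing the tensor in (2.2) with $\ell\otimes I/\sqrt m$ shows that $\Gamma\ge\Lambda_0/\sqrt m$. If $\lambda\mathbf D_q\preceq\mathbf M$, then $k_i\ge h_i/2$, so $\Lambda\ge\Lambda_0/2$.

(2) Let $Z_i=(E\mathbf B_1\mathbf B_1^T)^{-1/2}\mathbf B_i$. We use Theorem 1.1 of Oliveira (2016). It states that if $EZ_1Z_1^T=I$ and $E(\ell^TZ_1)^4\le\kappa|\ell|^4$ for all $\ell$, then with probability at least $1-\delta$,
$$
n^{-1}\sum_iZ_iZ_i^T\succeq\big[1-C\sqrt{\{m+\log(2/\delta)\}/n}\big]I .
$$
So, with probability tending to one, $z_i=\hat RZ_i$ for a matrix $\hat R$ with $|\hat R|_{op}^2\le2/n$. On this event,
$$
h_i\le2|Z_i|^2/n,\qquad \Gamma^2\le8n^{-3}\max_{|c_i|\le1}\Big|\sum_ic_iZ_i^{\otimes3}\Big|^2\le8n^{-3}\sum_{i,j}|Z_i^TZ_j|^3 .
$$
The general bounds follow from $E|Z_1|^6\lesssim m^3$ and $E|Z_1^TZ_2|^3\lesssim m^{3/2}$.

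In the Gaussian case, $\max_i|Z_i|^2=O_P(m+\log n)$. For symmetric $T$ with $|T|\le1$, the Hermite decomposition gives $E\langle T,Z_1^{\otimes3}\rangle^2\le6+9m$. Symmetrization and contraction (Ledoux and Talagrand (1991), Theorem 4.12) then give
$$
E\max_{|c_i|\le1}\Big|\sum_ic_iZ_i^{\otimes3}\Big|=E\sup_{|T|\le1}\sum_i|\langle T,Z_i^{\otimes3}\rangle|\le n\sqrt{6+9m}+4(nE|Z_1|^6)^{1/2}.
$$

(3) Multiply the curves by independent random signs, which preserves their joint law. This leaves the conditional error laws, $\mathbf M$, $\Gamma$, $\mathcal B$ and the assumptions unchanged. It also leaves $\mathbf H$ unchanged, because $Ew_i=E(\epsilon_i+\epsilon_i^{-1})\cosh r_i$. Each $z_i$ is multiplied by its sign. Averaged over the signs, the square of the last term in (2.5) is therefore at most $C\sum_ik_i^2h_i\le C\Gamma^2$. ∎

### S6. Proof of Theorem 4

(1) Lemmas 1(a) and 2 give $|\hat H-H|_{op}=O_P(\varrho_n)$.

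The variables $\alpha_i=\psi(e_i)^2-E\psi(e_i)^2$ are bounded in $L^3$. As in Lemma 1(a), the terms of $A_\alpha^2$ with distinct indices sum to $\mathcal O(\gamma)$. The remaining part is $\sum_i\alpha_i^2h_iz_iz_i^T$. Outside an event of probability $O(\gamma^2)$, we may insert the indicators $1(h_i|\alpha_i|\le1)$ in this sum. The truncated sum has mean of norm $O(\gamma)$ by (S.1), and variance at most $\sum_ih_i^3E|\alpha_i|^3$. Hence $|A_\alpha|_{op}=O_P(\gamma^{1/2})$.

For $|\hat u_i|\le1$ we have $|\psi(e_i-\hat u_i)^2-\psi(e_i)^2|\lesssim\{1+\psi(e_i)^2\}|\hat u_i|$. Also $|E\psi(e_i)|\lesssim|r_i|/\sigma$. So $\hat G=\sum_i\psi(e_i-\hat u_i)^2z_iz_i^T$ satisfies $|\hat G-G|_{op}=O_P(\varrho_n)$. Therefore $|H\hat H^{-1}\hat G\hat H^{-1}H-G|_{op}=O_P(\varrho_n)$. Since $G\asymp I$, this proves (1).

(2) Let $\mathcal S=\sup_t|\mathbf B(t)^T\zeta|/v(t)$ with $\zeta\sim N(0,\mathbf V)$, and let $c^*$ be its $(1-\alpha_0)$-quantile. On each knot interval the process depends on $p+1$ coefficients, so its supremum there is at most a $\chi_{p+1}$ variable. Hence $E\mathcal S$ and $c^*$ are $O(\sqrt{\log m})$.

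The centred Gaussian measure of a symmetric convex set decreases as the covariance increases (Anderson (1955)). Part (1) therefore gives $\hat c\,\hat v(t)=\{1+O_P(\varrho_n)\}c^*v(t)$, uniformly in $t$. For a separable centred Gaussian process with unit variances, Corollary 2.1 of Chernozhukov, Chetverikov and Kato (2014) states that
$$
\sup_xP(|\mathcal S-x|\le\tau)\le4\tau(E\mathcal S+1).
$$
By Theorem 1(1), the law of $\sup_t|\hat\beta(t)-\beta_0(t)|/v(t)$ is within $o(1)$ of the law of $\mathcal S$ in total variation. Estimating the threshold perturbs it by $o_P(1/\sqrt{\log m})$, and so does replacing $\beta_0$ by $\beta$ under the stated condition. The last display shows that the coverage probability changes by $o(1)$. ∎
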